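# Optimal strong uniform rates of conditional quantile estimation for censored and associated data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast a conditional quantile function can be estimated, almost surely and uniformly on compact sets, from associated and right-censored data. The lifetime and its $d$-dimensional covariate form a stationary associated sequence with covariances $O(r^{-a})$ at lag $r$, and censoring is iid and independent of this sequence. We assume Hölder smoothness of order $s$, bounded one-point and two-point densities, and the usual positivity conditions. The estimator is a median of kernel estimators computed on consecutive blocks. It is tuned according to $s$ and $a$ and updated along a subsequence of sample sizes. Its rate is $(\log n/n)^{s/(2s+d)}$ if $a\ge 2+2/d$, $(\log\log n/n)^{as/(2as+2d+2)}$ if $1<a<2+2/d$, and $(n^{-a}\log^{\beta}n)^{s/(2s+2d+2)}$, for any $\beta>1$, if $a\le1$. Over this model, no estimator improves on the first two rates, and none attains the third with $\beta=1$.

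**Keywords:** Associated data, Censored data, Conditional quantile, Median of means, Optimal rate, Strong consistency.

**AMS Classification:** 62G05, 62G20, 62N02

## 1. Introduction

Let $\{(X_i,T_i),\,i\ge1\}$ be a strictly stationary sequence, where $T_i\ge0$ is a lifetime and $X_i\in\mathbb R^d$ is a covariate. Follow-up may stop before the event of interest occurs. This is modelled by non-negative, independent and identically distributed (iid) censoring times $C_i$, with distribution function (df) $G$, independent of the whole sequence. One observes $(Y_i,\delta_i,X_i)$, $1\le i\le n$, where $Y_i=\min(T_i,C_i)$ and $\delta_i=\mathbb 1_{\{T_i\le C_i\}}$.

Denote by $f$ the density of $(X_1,T_1)$ and by $l$ that of $X_1$. The conditional df and the conditional quantile of order $p$ are
$$F(t|x)=\frac{F_1(x,t)}{l(x)},\quad F_1(x,t)=\int_{-\infty}^tf(x,y)\,dy,\qquad \xi_p(x)=\inf\{t:F(t|x)\ge p\}.$$

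For complete iid data, kernel estimation of $\xi_p$ was studied by Samanta [22]. The benchmark for the uniform estimation of an $s$-smooth regression function is Stone's rate $(\log n/n)^{s/(2s+d)}$ [23]. Under censoring, strong uniform rates are due to Ould Saïd [19] in the iid case and to Liang and de Uña-Álvarez [11] under strong mixing. Maillot and Viallon [13] obtained laws of the logarithm for iid censored regression.

Our setting is association in the sense of Esary *et al.* [6]: any two coordinatewise non-decreasing functions of finitely many of the variables have a non-negative covariance, whenever it exists. Uniform rates for associated data are known for densities (Masry [14], Douge [5]), censored regression (Menni and Tatachak [15]) and hazard rates under truncation (Guessoum and Tatachak [8]).

The closest result is that of Djelladj and Tatachak [4]. They assume smoothness of order two, covariances $O(e^{-\gamma r})$ and $nh_1^d/\log^5n\to\infty$. For kernel estimators of $F(t|x)$ and $\xi_p(x)$ with bandwidths $h_1,h_2$, they state the almost sure uniform rate
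$$h_1^2+h_2^2+n^{-\theta}+\sqrt{\frac{\log n}{nh_1^d}},\qquad \theta<\frac{\gamma}{2\gamma+9}.\tag{1.1}$$

Less is known under polynomial decay. For weakly dependent sequences, the uniform density bounds of Ragache and Wintenberger [21] then lose a power of $n$, and these authors ask for the optimal rates. Deb and Mukherjee [3] study when iid rates persist under slowly decaying mixing coefficients, but association does not imply mixing.

This paper identifies the best almost sure uniform rate for the model of [4] when the covariances are only $O(r^{-a})$, for every $a>0$. We keep the boundedness and positivity conditions of that model and allow any smoothness $s>0$. Put $a^*=2+2/d$, fix $\beta\in(1,2]$, and let
$$\psi_n=\begin{cases}(\log n/n)^{s/(2s+d)},& a\ge a^*\quad\text{(regime I)},\\[2pt] (\log\log n/n)^{as/(2as+2d+2)},&1<a<a^*\quad\text{(regime II)},\\[2pt] (n^{-a}\log^\beta n)^{s/(2s+2d+2)},&0<a\le1\quad\text{(regime III)}.\end{cases}\tag{1.2}$$
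A modification of the estimator of [4] attains $\psi_n$, uniformly in $x$ and $p$ on compact sets. In particular, the term $n^{-\theta}$ is not needed, and exponential decay can be replaced by $a\ge a^*$. Conversely, for every sequence of estimators there is a single law in the model under which $\psi_n$ is not improved in regimes I and II, and the rate with $\beta=1$ fails in regime III. The thresholds $a^*$ and $\beta=1$ are therefore exact.

The modification is a median over blocks, an idea that goes back to Nemirovsky and Yudin [17]. It has been applied to kernel density estimation by Humbert *et al.* [9] and, with consecutive blocks of a strongly mixing sequence, by Lovas and Tukora [12]. Here the blocks are handled through a localized form of Newman's covariance inequality [18]. The lower bound places independent random bits at infinitely many scales, as in Antos *et al.* [1], and also hides them in the dependence structure.

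Section 2 defines the estimators. Section 3 lists the assumptions and results, Section 4 illustrates them, and Section 5 contains the proofs.

## 2. Notations and estimators

Fix a compact set $\Omega\subset\mathbb R^d$ and numbers $0\le\tau_0<\tau<\tau_1<\tau_2$, and let $\mathcal C=[\tau_0,\tau]$. Write $\overline G=1-G$ and $\mathcal R_n(y)=\#\{i\le n:Y_i\ge y\}$. The Kaplan–Meier estimator of $\overline G$ is
$$\overline G_n(t)=\prod_{i\le n:\ Y_i\le t,\ \delta_i=0}\Big(1-\frac1{\mathcal R_n(Y_i)}\Big).$$

Let $K$ be a kernel on $\mathbb R^d$, $H$ an integrated kernel on $\mathbb R$, and $h=h_n$ a bandwidth. Put $H_t(y)=H((t-y)/h)$ and $H_\infty\equiv1$. For an odd integer $m=m_n$, let $b=\lfloor n/m\rfloor$ and $B_k=\{(k-1)b+1,\dots,kb\}$, $1\le k\le m$. With the inverse probability weights of Koul *et al.* [10], define
$$F_{1,k}(x,t)=\frac1{bh^d}\sum_{i\in B_k}\frac{\delta_i}{\overline G_n(Y_i)}K\Big(\frac{x-X_i}h\Big)H_t(Y_i),\qquad l_k(x)=\frac1{bh^d}\sum_{i\in B_k}K\Big(\frac{x-X_i}h\Big).$$
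Our estimators are
$$\widehat F_n(t|x)=\operatorname*{median}_{1\le k\le m}\frac{F_{1,k}(x,t)}{l_k(x)},\qquad \widehat\xi_{p,n}(x)=\inf\{t\in\mathcal C:\widehat F_n(t|x)\ge p\}.\tag{2.1}$$
A ratio with zero denominator is set to $0$, and $\inf\emptyset=\tau$. For $m=1$, $\widehat F_n$ is the estimator of [4] with equal bandwidths.

For the almost sure statements, the estimators are recomputed only at the sample sizes in
$$\mathcal N=\{\lfloor\exp(j/\log j)\rfloor:j\ge3\}.$$
Let $\langle n\rangle$ be the largest element of $\mathcal N$ not exceeding $n$. Then $\langle n\rangle/n\to1$, so the proportion of unused observations tends to zero. Moreover,
$$\sum_{n\in\mathcal N}(\log n)^{-\beta}<\infty.\tag{2.2}$$

## 3. Assumptions and main results

Let $Z_i=(X_i,\min(T_i,\tau_2))\in\mathbb R^{d+1}$. The numbers $s>0$, $a>0$, $A\ge1$ and $\beta\in(1,2]$ are fixed. The letter $c$ denotes positive constants that do not depend on $n$ or $h$.

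**A1.** $K$ is of class $C^{d+1}$, vanishes outside $[-1,1]^d$ and integrates to one. $H$ is of class $C^2$, equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. The moments of $K$ and $H'$ of order $j$ vanish for $1\le j<s$.

**A2.** The sequence $(Z_i)$ is associated and square integrable, and
$$\Lambda(r):=\sum_{k,k'=1}^{d+1}Cov(Z_1^k,Z_{1+r}^{k'})\le A(1+r)^{-a},\qquad r\ge0.$$

**A3.** The densities of $X_1$ and of $(X_1,X_{1+r})$, $r\ge1$, exist and are bounded by $A$. The same holds for $(X_1,T_1)$ and $(X_1,T_1,X_{1+r},T_{1+r})$ on the region where the lifetimes are less than $\tau_2$.

**A4.** $l\ge1/A$ on $\Omega$. On the $1/A$-neighbourhoods of $\Omega$ and $\Omega\times\mathcal C$, the functions $l$ and $F_1$ have derivatives up to order $k=\lceil s\rceil-1$ bounded by $A$. Those of order $k$ are $(s-k)$-Hölder with constant $A$.

**A5.** $G$ is continuous, $\overline G(\tau_2)\ge1/A$ and $\mathbb P(T_1\ge\tau_2)\ge1/A$.

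**A6.** For given $0<p_0\le p_1<1$, all $x\in\Omega$ and all $p\in[p_0,p_1]$, the interval $[\xi_p(x)-1/A,\xi_p(x)+1/A]$ lies in $\mathcal C$, and the conditional density $f(\cdot|x)$ is at least $1/A$ on it.

**A7.** The number of blocks $m$ and the quantity $\epsilon_n$ are as follows.

| Regime | $m$ | $\epsilon_n^2$ |
|---|---|---|
| I | least odd integer $\ge\log n$ | $\log n/(nh^d)$ |
| II | least odd integer $\ge\log\log n$ | $\log\log n/(nh^{(2d+2)/a})$ |
| III | fixed and odd, with $m\ge4\beta/(\beta-1)$ if $a=1$ | $\log^\beta n/(n^ah^{2d+2})$ |

Moreover $h+\epsilon_n\to0$. If $a\le a^*$, then $h+\epsilon_n=O(n^{-\eta})$ for some $\eta>0$.

**3.1. Remark.** The model of [4] satisfies A2–A5 with $s=2$ and every $a$, when association is understood for the joint sequence and smoothness is read on neighbourhoods. The conditions in [4] are written with $Y_i$ in place of $\min(T_i,\tau_2)$, and they imply ours. Indeed, averaging over $C_i$ replaces $Y_i$ by $\int_0^{T_i}\overline G$, and $\int_0^t\overline G-\overline G(\tau_2)\min(t,\tau_2)$ is non-decreasing in $t$, so association gives A2. For A3, note that the uncensored pairs below $\tau_2$ carry a weight of at least $\overline G(\tau_2)^2$.

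The first theorem bounds the error on the conditional df, and its corollary treats the quantiles. The second theorem shows that these rates cannot be improved.

**3.2. Theorem.** *Under **A1**–**A5** and **A7**, there is a constant $c$ such that, for all large $n$,*
$$\mathbb P\Big(\sup_{x\in\Omega}\sup_{t\in\mathcal C}|\widehat F_n(t|x)-F(t|x)|>c(h^s+\epsilon_n)\Big)\le c(\log n)^{-\beta}.$$
*Consequently the supremum is $O(h^s+\epsilon_n)$ a.s. as $n\to\infty$ in $\mathcal N$.*

**3.3. Corollary.** *If **A6** also holds, Theorem 3.2 remains true for $\sup_{x\in\Omega}\sup_{p_0\le p\le p_1}|\widehat\xi_{p,n}(x)-\xi_p(x)|$. With $h_n=\psi_n^{1/s}$, we have almost surely, as $n\to\infty$,*
$$\sup_{x\in\Omega}\sup_{t\in\mathcal C}|\widehat F_{\langle n\rangle}(t|x)-F(t|x)|+\sup_{x\in\Omega}\sup_{p_0\le p\le p_1}|\widehat\xi_{p,\langle n\rangle}(x)-\xi_p(x)|=O(\psi_n).$$

**3.4. Theorem.** *Suppose that $\Omega$ has a non-empty interior. Fix $p\in[p_0,p_1]$ and a continuous $G$ with $\overline G(\tau_2)>0$. There are constants $A$ and $c_0>0$ with the following property. For every sequence of estimators $\widetilde\xi_n$ based on the first $n$ observations, there is a law satisfying **A2**–**A6** under which, almost surely,*
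$$\limsup_{n\to\infty}\psi_n^{-1}\sup_{x\in\Omega}|\widetilde\xi_n(x)-\xi_p(x)|\ge c_0\qquad\text{in regimes I and II},$$
$$\limsup_{n\to\infty}\,(n^{-a}\log n)^{-s/(2s+2d+2)}\sup_{x\in\Omega}|\widetilde\xi_n(x)-\xi_p(x)|=\infty\qquad\text{in regime III}.$$
*The same holds for estimators of $F(t|x)$ on $\Omega\times\mathcal C$.*

**3.5. Remark.** For $s=2$ and $a>a^*$, Theorem 3.2 gives (1.1) with $h_1=h_2$ and without $n^{-\theta}$, for the estimator (2.1) along $\mathcal N$. The only bandwidth conditions are $h\to0$ and $nh^d/\log n\to\infty$. Our kernels are smoother than those of [4], and the tuning depends on $s$ and, when $a<a^*$, on $a$. For $a<1$ one may take $m=1$. For $a\ge1$ we make no claim about the estimator with $m=1$.

## 4. Illustration

Take $d=1$, so that $a^*=4$. Let $(X_i)$ be a standard Gaussian sequence with correlations $(1+r)^{-a}$, which is associated by Pitt's theorem [20]. Let $T_i=\log(1+e^{X_i})+E_i$, where the $E_i$ are iid log-normal and independent of $(X_i)$, and let the censoring be exponential. Then A2–A5 hold for every $s$, whereas the covariance condition of [4] fails. Table 1 gives the rates for $s=2$. They are optimal over the model, though not necessarily for this particular law.

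**Table 1.** Almost sure uniform rates for $d=1$ and $s=2$

| $a\ge4$ | $1<a<4$ | $0<a\le1$ |
|---|---|---|
| $(\log n/n)^{2/5}$ | $(\log\log n/n)^{a/(2a+2)}$ | $(n^{-a}\log^\beta n)^{1/4}$ |

Even under exponential decay, the bound (1.1) with $d=1$ is slower than $(\log n/n)^{2/5}$ by a power of $n$ whenever $\gamma\le18$.

## 5. Auxiliary results and proofs

Throughout, $n$ is large and $\kappa=h^{-2d-2}$.

Let $U\subset\mathbb R^{d+1}$ be open, and let $\Phi$ be a function of finitely many arguments $z_i\in\mathbb R^{d+1}$. We write $\Phi\in\mathcal L(U)$ if, when one coordinate of one $z_i$ is moved across an interval, $\Phi$ changes by at most the length of the part of that interval on which $z_i\in U$. This class is stable under suprema, averages and composition with 1-Lipschitz maps.

A finite family $(U_\theta)$ has *overlap* $N$ if no point belongs to more than $N$ of its members. In that case $\Phi_\theta\in\mathcal L(U_\theta)$ implies $\sum_\theta\pm\Phi_\theta\in N\mathcal L(\bigcup_\theta U_\theta)$.

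For a single pair of functions, the next lemma is Newman's inequality (see [18] and [2]). The point is that a whole localized family obeys the same bound.

**5.1. Lemma.** *Assume **A2**. Let $(U_\theta)$ have overlap $N$, let $\Phi_\theta,\Psi_\theta\in\mathcal L(U_\theta)$, and let $I,I'$ be finite index sets, not necessarily disjoint. Then*
$$\sum_\theta\big|Cov\big(\Phi_\theta(Z_i,i\in I),\Psi_\theta(Z_j,j\in I')\big)\big|\le N^2\sum_{i\in I}\sum_{j\in I'}\Lambda(|i-j|).$$

*Proof.* Let $\Sigma$ and $\Sigma'$ be the sums of all coordinates of the $Z_i$ over $I$ and over $I'$. If $\Phi,\Psi\in\mathcal L(\mathbb R^{d+1})$, then $\Sigma\pm\Phi$ and $\Sigma'\pm\Psi$ are non-decreasing. Adding the inequalities $Cov(\Sigma+\Phi,\Sigma'-\Psi)\ge0$ and $Cov(\Sigma-\Phi,\Sigma'+\Psi)\ge0$ gives $Cov(\Phi,\Psi)\le Cov(\Sigma,\Sigma')$.

After changing the sign of some $\Psi_\theta$, we may assume that all covariances in the statement are non-negative. Apply the last inequality to $N^{-1}\sum\sigma_\theta\Phi_\theta$ and $N^{-1}\sum\sigma_\theta\Psi_\theta$, and average over independent uniform signs $\sigma_\theta$. □

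We now discretize. Cover $\Omega$ by at most $ch^{-d}$ cubes $Q=x_Q+[0,h]^d$ with $x_Q\in h\mathbb Z^d$. The enlarged cubes $Q^*=x_Q+(-3h,3h)^d$ have overlap $6^d$.

Let $t_j=\tau_0+jh$, and cover $\mathcal C$ by $\nu$ consecutive intervals $J\subset[\tau_0,\tau+h]$ with endpoints on this grid. In regime I we choose $|J|\le2/\log^2(1/h)$ and $\nu\le c\log^2(1/h)$. In regimes II and III we take $\nu=1$. From now on $\theta=(Q,J)$.

For a Lipschitz function $g$ vanishing outside $(-3,3)^d$, put
$$D_Q(\phi)=\frac1{bh^d}\sum_{i=1}^b\Big\{g\Big(\frac{x_Q-X_i}h\Big)\phi(T_i)-\mathbb E\Big[g\Big(\frac{x_Q-X_i}h\Big)\phi(T_i)\Big]\Big\},\qquad M_\theta(g)=\sup_{t\in J\cup\{\infty\}}|D_Q(H_t)|.$$
Every $\phi$ used below is bounded by $c$, is $c/h$-Lipschitz, and is constant on $[\tau_1,\infty)$. Hence $D_Q(\phi)$ is a function of the $Z_i$. It belongs to $L\,\mathcal L(Q^*\times V)$, with $L=c/(bh^{d+1})$, whenever $\phi$ vanishes outside the open interval $V$, possibly $V=\mathbb R$.

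Let $g_{\alpha,v}=(\partial^\alpha K)(v+\cdot)$ for $\alpha\in\{0,1\}^d$ and $v\in[0,1]^d$. Fix a Lipschitz $g_*$ with $\mathbb 1_{[-2,2]^d}\le g_*\le\mathbb 1_{(-3,3)^d}$, and set
$$R_\theta=M_\theta(g_*)+\sum_\alpha\int_{[0,1]^d}M_\theta(g_{\alpha,v})\,dv .$$
Let $R_{k,\theta}$ be the same statistic computed on $B_k$. It belongs to $L\,\mathcal L(Q^*\times\mathbb R)$, after enlarging the constant in $L$.

Iterating the inequality $\sup_{[0,1]}|\varphi|\le\int_0^1(|\varphi|+|\varphi'|)$ gives, for $\varphi\in C^d([0,1]^d)$,
$$\sup_{[0,1]^d}|\varphi|\le\sum_\alpha\int_{[0,1]^d}|\partial^\alpha\varphi|.\tag{5.1}$$
Define $\widetilde F_k(x,t)=(bh^d)^{-1}\sum_{i\in B_k}K((x-X_i)/h)H_t(T_i)$, so that $\widetilde F_k(x,\infty)=l_k(x)$. By (5.1) and A3,
$$\sup_{x\in Q,\ t\in J\cup\{\infty\}}|\widetilde F_k(x,t)-\mathbb E\widetilde F_k(x,t)|\le R_{k,\theta},\qquad \#\{i\in B_k:\|X_i-x_Q\|_\infty\le2h\}\le bh^d(c+R_{k,\theta}).\tag{5.2}$$

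**5.2. Proposition.** *Assume **A1**–**A3**.*

*a) If $q>a>1$, there are numbers $\varrho_\theta\ge0$ such that*
$$\|R_\theta\|_2\le c\,\frac{1+|J|^{1/2}\log(1/h)}{(bh^d)^{1/2}}+\varrho_\theta,\qquad\Big(\sum_Q\varrho_{(Q,J)}^{2q}\Big)^{1/q}\le\frac{c\,\kappa^{1/a}}b\quad\text{for each }J.$$

*b) If $\nu=1$, then $\sum_\theta\mathbb ER_\theta^2\le c\,\kappa\,b^{-1}\sum_{r=0}^{b-1}(1+r)^{-a}$.*

*Proof.* The functions $g_*$ and $g_{\alpha,v}$ have uniformly bounded Lipschitz norms. By Minkowski's inequality it suffices to treat $M_\theta(g)$ for one such $g$.

Let $t_{j_0}$ be the left endpoint of $J$, and put $\phi_{j,y}=H'((t_j-\cdot)/h+y)$. With $j$ ranging over the grid steps in $J$,
$$M_\theta(g)\le|D_Q(H_\infty)|+|D_Q(H_{t_{j_0}})|+\int_0^1\max_j|D_Q(\phi_{j,y})|\,dy+\max_j|D_Q(H_{t_j}-H_{t_{j_0}})|.\tag{5.3}$$

a) Say that a family $\mathcal P$ of functions $\phi$ has *width* $w\ge h$ if it has at most $|J|/w$ members, and these vanish outside open subintervals of $(-\infty,\tau_1)$ of length at most $3w$ and overlap $3$.

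For $\phi\in\mathcal P$, A3 shows that a summand of $D_Q(\phi)$ has variance at most $ch^dw$ and lag-$r$ covariance at most $ch^{2d}w^2$ in absolute value. By Lemma 5.1, the absolute lag-$r$ covariances, summed over $Q$ and $\phi$, are at most $ch^{-2}r^{-a}$. Therefore
$$\sum_{\phi\in\mathcal P}\mathbb ED_Q(\phi)^2\le\frac{c|J|}{bh^d}+y_Q,\qquad y_Q=\frac cb\sum_{r\ge1}\min\{w,\kappa\lambda_Q(r)\},\tag{5.4}$$
where $\lambda_Q(r)\ge0$ and $\sum_Q\lambda_Q(r)\le r^{-a}$.

Put $r_0=(\kappa/w)^{1/a}$. The $\ell^q$ norm in $Q$ of $\min\{w,\kappa\lambda_Q(r)\}$ is at most $w\min\{(r_0/r)^{a/q},(r_0/r)^a\}$. Since $a/q<1<a$, summing over $r$ gives
$$\|(y_Q)\|_{\ell^q}\le c\,wr_0/b=c\,w^{1-1/a}\kappa^{1/a}/b.\tag{5.5}$$
For the single functions $H_\infty$ and $H_{t_{j_0}}$, the bounds on the covariate densities give (5.4) and (5.5) with $w$ and $|J|$ replaced by $1$.

For each $y$, the family $(\phi_{j,y})_j$ has width $h$. For $w=2^eh\le|J|$, $e=0,1,\dots$, the increments of $t\mapsto H_t$ over the consecutive subintervals of $J$ of length $w$, starting at $t_{j_0}$, form a family of width $w$. Each $H_{t_j}-H_{t_{j_0}}$ is a sum of at most one increment from each of these $O(\log(1/h))$ families.

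In (5.3), bound each maximum over a family by the square root of the sum of squares. The first terms in (5.4) produce the first term in a). The terms $y_Q^{1/2}$ produce $\varrho_\theta$, which has the stated $\ell^{2q}$ norm by (5.5), because $\sum_e(2^eh)^{(1-1/a)/2}\le c$.

b) Put $\Delta=L^2\sum_{i,j\le b}\Lambda(|i-j|)$. This is at most the right-hand side of b). By Lemma 5.1, the second moments of the first three terms of (5.3), summed over $Q$, are at most $c\Delta$.

For the last term, chaining would lose a logarithmic factor. We use instead a bisection in the manner of Móricz [16], together with a variance bound for the maxima themselves. Define
$$\Gamma(U)=L^2\sup\{Var\,\Phi(Z_1,\dots,Z_b):\Phi\in\mathcal L(U)\}.$$
The function $\Gamma$ is non-decreasing. It is also superadditive on disjoint sets, since $Var(\Phi+\Psi)+Var(\Phi-\Psi)=2Var\,\Phi+2Var\,\Psi$.

Let $D_j=D_Q(H_{t_{j+1}}-H_{t_j})$ and $V_j=(t_j-h,t_j+2h)$. Treat the three residue classes of $j$ modulo $3$ separately, so that the $V_j$ are disjoint. For a set $I$ of consecutive members of one class, let $M_I$ be the largest absolute value of the initial partial sums of $(D_j)_{j\in I}$, with $M_\emptyset=0$. Let $\Gamma_I=\Gamma(\bigcup_{j\in I}Q^*\times V_j)$. Then $M_I$ and all these partial sums have variance at most $\Gamma_I$.

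We show by induction on $\#I$ that $\mathbb EM_I\le7\Gamma_I^{1/2}$. This is clear if $\Gamma_I=0$. Otherwise, let $j^*$ be the first index with $\Gamma_{\{j\in I:j\le j^*\}}>\Gamma_I/2$. Let $I'$ and $I''$ be the parts of $I$ strictly before and strictly after $j^*$. By the choice of $j^*$ and superadditivity, $\Gamma_{I'}$ and $\Gamma_{I''}$ are at most $\Gamma_I/2$. Also
$$M_I\le\max(M_{I'},M_{I''})+\Big|\sum_{j\in I,\,j\le j^*}D_j\Big|.$$
Hence
$$\mathbb EM_I\le\max(\mathbb EM_{I'},\mathbb EM_{I''})+(Var\,M_{I'}+Var\,M_{I''})^{1/2}+\Gamma_I^{1/2}\le\Big(\frac7{\sqrt2}+2\Big)\Gamma_I^{1/2}\le7\,\Gamma_I^{1/2}.$$

It follows that $\mathbb EM_I^2\le50\,\Gamma(Q^*\times\mathbb R)$. Finally, $\sum_Q\Gamma(Q^*\times\mathbb R)\le c\Delta$ by Lemma 5.1. □

The noise due to censoring in block $k$ is measured by
$$S_{k,Q}=\sup_{x\in Q,\,t\in\mathcal C}\Big|\frac1{bh^d}\sum_{i\in B_k:\,T_i\le\tau_1}\Big(\frac{\delta_i}{\overline G(T_i)}-1\Big)K\Big(\frac{x-X_i}h\Big)H_t(T_i)\Big|.$$
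Given $u\in(0,1]$, call block $k$ *bad for* $\theta$ if $R_{k,\theta}>2u$ or $S_{k,Q}>u$. Let $\mathcal F$ be the $\sigma$-field generated by all the $(X_i,T_i)$.

**5.3. Lemma.** *Assume **A1**–**A3** and **A5**, and put $\pi_\theta=\min\{1,cu^{-2}(\mathbb ER_\theta^2+(bh^d)^{-1})\}$. The probability that some $\theta$ has at least $m/2$ bad blocks is at most*
$$2^{m+1}\sum_\theta\pi_\theta^{\lceil m/4\rceil}+c\,m^2\nu^2\kappa\,b^{-a}u^{-2}.\tag{5.6}$$

*Proof.* Given $\mathcal F$, the variables $\delta_i/\overline G(T_i)-1$ with $T_i\le\tau_1$ are independent, centred and bounded by $A$. Write $H_t(y)=\int H'(z)\mathbb 1_{\{y\le t-hz\}}dz$. Apply (5.1), and then Doob's inequality with the indices ordered according to $T_i$. With (5.2), this gives
$$\mathbb E[S_{k,Q}^2|\mathcal F]\le c(1+R_{k,\theta})/(bh^d).$$
Thus, for fixed $\theta$ and given $\mathcal F$, the blocks are bad independently, with probabilities at most
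$$\eta_{k}=\min\{1,(R_{k,\theta}/u-1)_++c/(bh^du^2)\}.$$
The common mean $\bar\eta$ of the $\eta_k$ is at most $\pi_\theta$.

If at least $m/2$ blocks are bad, then at least $k_0=\lceil m/4\rceil$ bad blocks have indices of the same parity. Fix a parity and renumber these blocks $1,\dots,m'$. Let $P(y_1,\dots,y_{m'})$ be the probability of at least $k_0$ successes in independent trials with success probabilities $y_k$.

The function $P$ is non-decreasing and affine in each variable. The derivative $\partial_kP$ does not depend on $y_k$, takes values in $[0,1]$, and is affine in each other variable. It is therefore 1-Lipschitz in each of them. Replacing the $\eta_k$ by $\bar\eta$ one at a time gives
$$\mathbb EP(\eta_1,\dots,\eta_{m'})=P(\bar\eta,\dots,\bar\eta)+\sum_{k}Cov\big(\eta_k,\ \partial_kP(\eta_1,\dots,\eta_{k-1},\bar\eta,\dots,\bar\eta)\big).$$
The first term is at most $2^m\pi_\theta^{k_0}$.

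Both arguments of each covariance belong to $(L/u)\mathcal L(Q^*\times\mathbb R)$. They depend on index sets of sizes at most $b$ and $mb$, at distance greater than $b$. As $\theta$ varies, the sets $Q^*\times\mathbb R$ have overlap $6^d\nu$. By Lemma 5.1, for each $k$ the sum of the absolute covariances over $\theta$ is at most $c\nu^2(L/u)^2mb^{2-a}$. Summing over $k$ and over both parities gives (5.6). □

The next lemma is the reason why no term $n^{-\theta}$ appears.

**5.4. Lemma.** *Under **A2** and **A5**, for every $u>0$,*
$$\mathbb P\Big(\sup_{t\le\tau_1}|\overline G_n(t)-\overline G(t)|>u\Big)\le\frac c{(nu^2)^2}+\frac cn\sum_{r=0}^{n-1}(1+r)^{-a}.$$

*Proof.* Let $\phi$ be $0$ on $(-\infty,\tau_1]$, $1$ on $[\tau_2,\infty)$, and linear in between. Then $\mathcal R_n(\tau_1)\ge\sum_{i\le n}\phi(T_i)\mathbb 1_{\{C_i>\tau_2\}}$. This sum has mean at least $n/A^2$ and, by Lemma 5.1, variance at most $cn\sum_{r<n}(1+r)^{-a}$. By Chebyshev's inequality, the second term in the statement bounds $\mathbb P(\mathcal R_n(\tau_1)<n/(2A^2))$.

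Given $\mathcal F$, the $C_i$ are iid and are censored at the fixed times $T_i$. Hence
$$\mathcal M(t)=\sum_{i\le n}\mathbb 1_{\{Y_i\le t,\,\delta_i=0\}}-\int_0^t\mathcal R_n\,\frac{dG}{\overline G}$$
is a martingale. As long as $\mathcal R_n(t)>0$, integration by parts gives the identity of Gill [7]:
$$\frac{\overline G_n(t)}{\overline G(t)}-1=-\int_0^t\frac{\overline G_n(y-)}{\overline G(y)\mathcal R_n(y)}\,d\mathcal M(y).$$

Insert the predictable factor $\mathbb 1_{\{\mathcal R_n(y)\ge n/(2A^2)\}}$ in the integrand. This changes nothing on $[0,\tau_1]$ outside the event just considered. The resulting martingale has at most $n$ jumps, each of size at most $2A^3/n$, so its quadratic variation is at most $c/n$. By the Burkholder–Davis–Gundy inequality, its supremum on $[0,\tau_1]$ has fourth moment at most $c/n^2$. Markov's inequality finishes the proof. □

**Proof of Theorem 3.2.** Take $u=\lambda\epsilon_n$, where $\lambda\ge1$ is a constant chosen below. Constants in the probability bounds do not depend on $\lambda$.

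Suppose that $\sup_{t\le\tau_1}|\overline G_n-\overline G|\le u$ and that every $\theta$ has fewer than $m/2$ bad blocks. Let $(x,t)\in\Omega\times\mathcal C$ lie in $Q\times J$, and let $k$ be a block that is not bad for $\theta=(Q,J)$.

By the count in (5.2), replacing $\overline G_n$ by $\overline G$ changes $F_{1,k}(x,t)$ by at most $cu$. The resulting sum differs from $\widetilde F_k(x,t)$ by at most $S_{k,Q}\le u$. By (5.2), $\widetilde F_k(x,t)$ and $l_k(x)$ are within $2u$ of their means. Taylor's formula, A1 and A4 give
$$\mathbb E\widetilde F_k(x,t)=\iint K(v)H'(z)F_1(x-hv,t-hz)\,dv\,dz=F_1(x,t)+O(h^s),$$
and likewise $\mathbb El_k(x)=l(x)+O(h^s)$.

Since $l\ge1/A$, we obtain $|F_{1,k}(x,t)/l_k(x)-F(t|x)|\le c(u+h^s)$. This holds for more than half of the blocks, and therefore for the median.

In all regimes A7 implies $nu^2\ge\log n$, so the probability in Lemma 5.4 is $O(\log^{-2}n)$. It remains to bound (5.6).

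*Regime I.* Here $bh^d\epsilon_n^2\asymp1$ and $\kappa^{1/a}\le h^{-d}$. Proposition 5.2 a) and the choice of $J$ give $\pi_\theta\le c\lambda^{-2}$. There are at most $cn\log^2n$ values of $\theta$, and $m\ge\log n$. So the first term of (5.6) is at most $1/n$ if $\lambda$ is large. The second term is at most
$$c(\log n)^6\,h^{d(a-a^*)}\epsilon_n^{2(a-1)}.$$
If $a=a^*$, this decreases like a power of $n$ by A7. If $a>a^*$, it is at most $c(\log n)^6(h^d\epsilon_n^2)^{a-a^*}=c(\log n)^6(\log n/n)^{a-a^*}$.

*Regime II.* Here $\epsilon_n^2\asymp\kappa^{1/a}/b$, so $(bh^d\epsilon_n^2)^{-1}\le ch^{d(a^*/a-1)}$. Fix $q>a$ with $q(a^*/a-1)>1$. Proposition 5.2 a) gives
$$\sum_\theta\pi_\theta^q\le(c\lambda^{-2})^q\Big\{h^{-d}\big(h^{d(a^*/a-1)}\log^2(1/h)\big)^q+1\Big\}\le(c\lambda^{-2})^q.$$
Once $m\ge4q$, monotonicity of $\ell^q$ norms bounds the first term of (5.6) by $2^{m+1}(c\lambda^{-2})^{m/4}$. For large $\lambda$ this is at most $e^{-2m}\le\log^{-2}n$. The second term is at most $cm^2\epsilon_n^{2(a-1)}$, which decreases like a power of $n$.

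*Regime III.* Here $m$ is fixed, and the second term of (5.6) is $O(\log^{-\beta}n)$. We have $\sum_Q(bh^d)^{-1}\le c\kappa/b$. With Proposition 5.2 b), this shows that $\sum_\theta\pi_\theta$ is $O(\log^{-\beta}n)$ if $a<1$, and $O(\log^{1-\beta}n)$ if $a=1$. In the latter case $\lceil m/4\rceil(\beta-1)\ge\beta$. The first term is thus $O(\log^{-\beta}n)$ in both cases.

This proves the probability bound. The almost sure statement follows from (2.2) and the Borel–Cantelli lemma. □

**Proof of Corollary 3.3.** Suppose that $\sup_{\Omega\times\mathcal C}|\widehat F_n-F|<\varepsilon\le A^{-2}$. By A6, $\widehat F_n(t|x)<p$ for all $t\in\mathcal C$ with $t\le\xi_p(x)-A\varepsilon$, while $\widehat F_n(\xi_p(x)+A\varepsilon\,|\,x)>p$. Hence $|\widehat\xi_{p,n}(x)-\xi_p(x)|\le A\varepsilon$ for all $x\in\Omega$ and $p\in[p_0,p_1]$.

The bandwidth $h=\psi_n^{1/s}$ satisfies A7 and gives $h^s=\epsilon_n=\psi_n$. Since $\psi_{\langle n\rangle}\sim\psi_n$, the last assertion follows. □

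**Proof of Theorem 3.4.** The proof has four steps.

*Step 1: a monotone family of densities.* Let $g_0$ be a $C^\infty$ density, positive exactly on $(0,\tau_2+1)$, whose df $F_T$ satisfies $F_T(\tau_0)<p_0$ and $F_T(\tau)>p_1$. Write $x=(x_1,x')$. Let $\varphi$ be the standard normal density in any dimension, equal to $1$ in dimension zero, and let $\Phi_0$ be the standard normal df.

Let $(h_j)$ be a summable positive sequence, specified in Step 3. For $j\ge j_0$, with $j_0$ large, place cubes $Q_j=z_j+(0,h_j)^d\subset\Omega$ side by side along the first axis. Fix a non-zero $C^\infty$ function $\chi\ge0$ with compact support in $(0,1)^d$.

For $\gamma>0$, $t\in[0,\tau_2+1]$ and $v=(v_j)$ with $|v_j|\le v_0$, put $\mu(x',t)=\gamma(t+x_2+\dots+x_d)$ and
$$\mathcal D_v(x_1|x',t)=\Phi_0(x_1-\mu(x',t))-t\sum_jv_jh_j\,\chi\Big(\frac{x-z_j}{h_j}\Big).$$
We choose $\gamma$ small, and then $v_0$ small. On the cubes, the derivatives of the first term are bounded away from zero, while those of the second are $O(v_0)$. So $\mathcal D_v$ is a strictly increasing df in $x_1$, and it is non-increasing in $t$, $x_2,\dots,x_d$ and each $v_j$. The corresponding joint density is
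$$f_v(x,t)=\varphi(x')g_0(t)\Big\{\varphi(x_1-\mu(x',t))-t\sum_jv_j(\partial_1\chi)\Big(\frac{x-z_j}{h_j}\Big)\Big\}.$$

The ratio $f_v(t|x)/g_0(t)$ is as close to $1$ as we wish, uniformly in $x\in\Omega$. Hence all quantiles of orders in $[p_0,p_1]$ lie in the interior of a fixed compact interval $\mathcal C'\subset(\tau_0,\tau)$, and A6 holds for large $A$.

Choose $y^*$ with $\partial_1\chi(y^*)\ne0$ and let $x_j^*=z_j+h_jy^*$. The conditional df at $x=x_j^*$ depends on $v$ only through $v_j$. With $T$ of density $g_0$,
$$\frac{\partial F_v(t|x)}{\partial v_j}=\frac{\varphi(x')\,\partial_1\chi(y^*)}{l_v(x)}\big\{F_v(t|x)\,\mathbb ET-\mathbb E[T\mathbb 1_{\{T\le t\}}]\big\}.$$
The expression in braces is uniformly close to $Cov(T,\mathbb 1_{\{T>t\}})$, which is positive on $\mathcal C'$. Thus changing $v_j$ by $\varepsilon$ changes $F(t|x_j^*)$ by at least $c|\varepsilon|$ for $t\in\mathcal C'$. As the conditional densities are bounded, it also changes $\xi_p(x_j^*)$ by at least $c|\varepsilon|$.

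*Step 2: the processes.* Let $W_i=(V_i,X_i',T_i)$ be iid with independent components, where $V_i$ is uniform on $(0,1)$, $X_i'$ is standard normal and $T_i$ has density $g_0$. For each $j$, let $(U_{i,j})_i$ be a stationary sequence bounded by $v_0$, whose terms are non-decreasing functions of independent variables. These sequences are independent of each other and of $W=(W_i)$. With $U_i=(U_{i,j})_j$, define $X_i^1$ by
$$\mathcal D_{U_i}(X_i^1|X_i',T_i)=V_i.$$
Then the $(X_i,T_i)$ are non-decreasing functions of countably many independent variables, so they are associated.

Given all the $U_i$, the observations are independent with densities $f_{U_i}$. This gives A3. Since $f_v$ is affine in $v$, the marginal density is $f_{\bar v}$, where $\bar v_j=\mathbb EU_{1,j}$. The bumps have disjoint supports, so A4 holds provided $|\bar v_j|\le h_j^s$. A5 holds for large $A$.

Integration by parts in $x_1$ shows that $\mathbb E[X_i^1|U_i]$ is a constant plus $\sum_jO(h_j^{d+1})U_{i,j}$. At non-zero lags only the first coordinates are correlated. Therefore
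$$\Lambda(r)\le c\sum_jh_j^{2d+2}\,Cov(U_{1,j},U_{1+r,j}),\qquad r\ge1.\tag{5.7}$$

Note that $\mathcal D_v=\mathcal D_0$ outside the cubes. Hence the event $\{X_i\in Q_j\}$ depends only on $W_i$, and on this event $X_i$ depends on $U_i$ only through $U_{i,j}$. Outside the cubes $X_i$ does not depend on $U_i$.

*Step 3: one bit per cube.* The law of $(U_{i,j})_i$ will depend on a bit $\omega_j\in\{0,1\}$, and the two values of $\bar v_j$ will differ by at least $ch_j^s$. For a non-decreasing sequence $(n_j)$, put
$$I_j=\{i\le n_j:X_i\in Q_j\},\qquad O_j=(U_{i,j})_{i\in I_j}.$$
Let $r_j$ be the Bayes risk, given $W$, of guessing a uniform bit $\omega_j$ from $O_j$. We arrange that A2 holds and that $\sum_jr_j=\infty$ a.s.

In regimes I and II, let
$$U_{i,j}=v_0\tanh(\zeta_{i,j}+\omega_jh_j^s),$$
where $(\zeta_{i,j})_i$ is a stationary standard Gaussian autoregression with coefficient $1-1/\ell_j\ge0$. Then $\bar v_j=0$ if $\omega_j=0$, and $ch_j^s\le\bar v_j\le h_j^s$ if $\omega_j=1$. We use the inequality $\int\min(dP,dP')\ge\frac12e^{-KL(P,P')}$, where $KL$ is the Kullback–Leibler divergence [24, Lemma 2.6]. It gives $r_j\ge1/(4j)$ whenever the divergence is at most $\log j$.

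*Regime I.* Take $h_j=j^{-2}$, $\ell_j=1$ and $n_j=\lfloor c_1h_j^{-2s-d}\log j\rfloor$. The data are iid, so A2 holds. The count $\#I_j$ is binomial with mean at most $cn_jh_j^d$. For small $c_1$, Chernoff's bound and the Borel–Cantelli lemma give $\#I_j\le h_j^{-2s}\log j$ for all large $j$, a.s. The divergence is then at most $h_j^{2s}\#I_j/2\le\log j$. Also $h_j^s\asymp\psi_{n_j}$.

*Regime II.* Take $h_j=2^{-j}$, $\ell_j=h_j^{-(2d+2)/a}$ and $n_j=\lfloor\ell_jh_j^{-2s}\log j\rfloor$. By (5.7) and Newman's inequality,
$$\Lambda(r)\le c\sum_j\ell_j^{-a}e^{-r/\ell_j}\le cr^{-a}.$$
For $n_j$ consecutive terms of a standard Gaussian autoregression with coefficient $\rho=1-1/\ell_j$, a shift by $h_j^s$ has divergence
$$\frac{h_j^{2s}}2\Big\{1+(n_j-1)\frac{1-\rho}{1+\rho}\Big\}\le\frac{h_j^{2s}}2\Big(1+\frac{n_j}{\ell_j}\Big)\le\log j.$$
This also bounds the divergence for $O_j$. Since $\log\log n_j\sim\log j$, we again have $h_j^s\asymp\psi_{n_j}$.

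*Regime III.* Take $n_j=2^j$, $q_j=1/(j\log j)$ and $h_j=(n_j^{-a}/q_j)^{1/(2s+2d+2)}$. If $\omega_j=1$, let $U_{i,j}\equiv v_0h_j^s$. If $\omega_j=0$, let
$$U_{i,j}=v_0h_j^s\max_{i-2n_j<k\le i}e_{k,j},$$
where the $e_{k,j}$ are iid Bernoulli with parameter $q_j/n_j$. The two means differ by at least $v_0h_j^s(1-2q_j)$. By (5.7),
$$\Lambda(r)\le c\sum_{j:\,2n_j>r}h_j^{2s+2d+2}q_j=c\sum_{j:\,2n_j>r}n_j^{-a}\le cr^{-a}.$$
If $\omega_j=0$, then with probability at least $q_j/2$ some $e_{k,j}$ with $-n_j<k\le0$ equals one. In that case $U_{i,j}=v_0h_j^s$ for all $i\le n_j$, exactly as when $\omega_j=1$. Hence $r_j\ge q_j/4$, and $\sum_jr_j=\infty$. Here
$$h_j^s\asymp(n_j^{-a}\log n_j\,\log\log n_j)^{s/(2s+2d+2)}.$$

*Step 4: infinitely many errors.* Draw the bits $\omega_j$ independently and uniformly. By Step 1, $\xi_p(x_j^*)$ takes two values, determined by $\omega_j$, at distance at least $ch_j^s$. Let $\widetilde\omega_j$ be the bit whose value is nearer to $\widetilde\xi_{n_j}(x_j^*)$. On the event $E_j=\{\widetilde\omega_j\ne\omega_j\}$, the estimation error is at least $ch_j^s/2$.

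Let $\mathcal G_j$ be generated by $W$, the censoring times, all the $O_k$, and the pairs $(\omega_k,(U_{i,k})_i)$ with $k\le j$. Because $n_k\ge n_j$ for $k\ge j$, the last paragraph of Step 2 shows that the first $n_j$ observations are $\mathcal G_{j-1}$-measurable. Thus $E_j\in\mathcal G_j$. By independence across cubes,
$$\mathbb P(E_j|\mathcal G_{j-1})\ge\min_{e\in\{0,1\}}\mathbb P(\omega_j=e\,|\,W,O_j)=:r_j'.$$
Given $W$, the $r_j'$ are independent and bounded, with means $r_j$. Hence $\sum_jr_j'=\infty$ a.s.

Lévy's extension of the Borel–Cantelli lemma [25, Theorem 12.15] states that adapted events occur infinitely often, a.s., on the set where the sum of their conditional probabilities diverges. So $E_j$ occurs infinitely often a.s. By Fubini's theorem, the same is true for some fixed sequence of bits. This sequence defines the required law, and the orders of $h_j^s$ found in Step 3 give both assertions.

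For estimators of $F$, use $F(t|x_j^*)$, with a fixed $t\in\mathcal C'$, in place of $\xi_p(x_j^*)$. □
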